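# Conditional Distributional Treatment Effects Beyond Hilbert Norms: Doubly Robust Estimation and Testing over Every Donsker Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Luedtke (2026) estimate conditional distributional treatment effects efficiently in a reproducing kernel Hilbert space norm, under a product-rate condition on two nuisance estimators. We remove the Hilbert structure. We construct reweighted empirical distributions that are asymptotically linear and efficient uniformly over any class of test functions that is Donsker for the counterfactual laws. This condition on the class is also necessary. No entropy bound is imposed on the class or on the fitted nuisances, and the outcome error is measured in a weaker norm than before. Under the same assumptions, the cross-fitted one-step estimator need not be root-$n$ consistent. We also give a valid bootstrap test. Finally, when the counterfactual laws are comparable to known reference laws, we show that efficient estimation is possible exactly when the class is pregaussian.

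## 1 Introduction

A treatment can change the spread or the tails of an outcome, and it can do so differently in different subpopulations. Such effects are described by the laws $Q_a$ of $(X,Y(a))$, $a\in\{0,1\}$. The two laws share a covariate marginal, so they coincide exactly when

$$H_0:\quad P_{Y(1)\mid X}=P_{Y(0)\mid X}\qquad P_X\text{-a.e.}$$

Inference on $Q_1-Q_0$ requires a choice of norm. Kernel methods use a reproducing kernel Hilbert space (RKHS) (Muandet et al., 2021; Martinez-Taboada et al., 2023; Luedtke and Chung, 2024). The central result of Jain and Luedtke (2026, Thm. 3.1) is of this kind. Suppose the propensity score is estimated at rate $n^{-\tau}$ and the RKHS-valued outcome regression at rate $n^{-\gamma}$, with $\tau+\gamma>1/2$. They show that a cross-fitted one-step estimator is then asymptotically linear and has an efficient Gaussian limit.

Their argument uses the fact that variances add in a Hilbert space. This fails for the Kolmogorov–Smirnov, Wasserstein and total variation norms. Existing doubly robust limit theory for supremum norms instead bounds the entropy of the fitted nuisances (Belloni et al., 2017). Results for arbitrary Donsker classes are available when the sampling probabilities are known or parametric (Breslow and Wellner, 2007; Saegusa and Wellner, 2013). We ask in which norms the nuisance rates alone are enough. App. A discusses related work and the origins of our tools.

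**Our Contributions.**

1. We extend the weak convergence theorem of Jain and Luedtke from RKHS balls to every Donsker class, and hence to every separable Banach space in which the complete data obey the central limit theorem. The Donsker condition is necessary. To our knowledge, this is the first such result for arbitrary nuisance estimators.
2. We weaken the condition on the outcome regression, even in an RKHS, where an operator norm replaces a Hilbert–Schmidt norm.
3. We show that the one-step estimator fails at this level of generality. Our replacement is a probability distribution on the observed units, and it does not need to know $\tau$ or $\gamma$.
4. We give a bootstrap test and simultaneous confidence bands for every Donsker class.
5. Given reference laws, we characterize the classes that admit an efficient estimator as the pregaussian ones. We show that this characterization fails without reference laws.

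## 2 Preliminaries

### 2.1 Problem Setup

We observe $n=2N$ independent copies of $Z=(X,A,Y)\sim P$. The treatment $A$ is binary, and $X$ and $Y$ take values in Polish spaces. We assume $Y=Y(A)$ and $Y(a)\perp A\mid X$. We also assume that $\pi_a(x)=P(A=a\mid X=x)$ lies in $[\eta,1-\eta]$ for a known $\eta>0$. We write $P_n$ for the empirical distribution and $\|\cdot\|_Q$ for the $L^2(Q)$ norm.

The sample is divided into two folds of size $N$. On a given fold we identify functions with vectors in $\mathbb R^N$, multiply vectors coordinatewise, and put

$$\langle u,v\rangle=\frac1N\sum_i u_iv_i,\qquad \|u\|_N^2=\langle u,u\rangle .$$

For $U\subset\mathbb R^N$ and a standard Gaussian vector $g$, define

$$|v|_U=\sqrt N\sup_{u\in U}|\langle v,u\rangle|,\qquad G(U)=\mathbb E_g|g|_U,\qquad \rho(U)=\sup_{u\in U}\|u\|_N .$$

Thus $G(U)$ is the Gaussian width of $U$ and $\rho(U)$ is its radius. Note that $\rho(U)\le2G(U)$.

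### 2.2 Conditional Distributional Effects in a General Norm

Let $\mathcal F$ be a countable class of measurable functions of $(x,y)$. Assume that it has a finite, $Q_a$-integrable envelope and that $\sup_f\|f\|_{Q_a}<\infty$ for both $a$. Pointwise separable classes are represented by a countable dense subclass. We regard $Q_0$, $Q_1$ and

$$\psi(f)=Q_1f-Q_0f$$

as elements of $\ell^\infty(\mathcal F)$, with norm $\|\cdot\|_{\mathcal F}$. If $\mathcal F$ separates probability measures, then $H_0$ is equivalent to $\psi=0$. Examples include the following.

- The unit ball of an RKHS with a bounded product kernel gives the estimand of Jain and Luedtke.
- Indicators of orthants give the Kolmogorov–Smirnov norm and unsmoothed subgroup effects.
- The 1-Lipschitz functions of a real outcome that vanish at zero give the Wasserstein norm. This class is Donsker exactly when $\int\sqrt{F(1-F)}<\infty$, where $F$ is the outcome distribution function (del Barrio et al., 1999).
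- Subsets of a countable space give total variation. This class is Donsker exactly when the square roots of the point masses are summable (Dudley, 1999).
- A feature map into a separable Banach space, composed with a countable norming set of functionals, gives the norm of that space.

Let $\mu_{a,f}(x)=\mathbb E[f(x,Y)\mid A=a,X=x]$. The efficient influence function of $Q_af$ is $\phi_{a,f}=\varphi_{a,f}-Q_af$, where

$$\varphi_{a,f}(Z)=\frac{1\{A=a\}}{\pi_a(X)}\{f(X,Y)-\mu_{a,f}(X)\}+\mu_{a,f}(X).$$

Let $(\mathbb H_0,\mathbb H_1)$ be the centered Gaussian process with the covariance of $(\phi_{0,f},\phi_{1,f})_{f\in\mathcal F}$, and put $\mathbb H=\mathbb H_1-\mathbb H_0$.

We call an estimator *regular* if its $\sqrt n$-scaled error has the same tight weak limit under every sequence $(1+v/\sqrt n)\,dP$, with $v$ bounded and $Pv=0$. It is *efficient* if that limit is the corresponding Gaussian process above. This is the optimal limit in the convolution theorem (van der Vaart and Wellner, 1996, Thm. 3.11.2).

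### 2.3 Limits of One-Step Estimation

On each fold we use estimates $\hat\pi_a\in[\eta,1-\eta]$ and $\hat\mu_{a,f}$ fitted on the other fold. They are otherwise arbitrary. In particular, $\hat\mu_{a,f}$ need not be linear or continuous in $f$. For each fold and arm, consider the following conditions.

- **(i)** $\|\hat\pi_a-\pi_a\|_{P_X}=O_p(n^{-\tau})$ for some $\tau>0$.
- **(ii)** $\sup_{f\in\mathcal F}\|\hat\mu_{a,f}-\mu_{a,f}\|_N=O_p(n^{-\gamma})$ for some $\gamma>0$.
- **(iii)** $\tau+\gamma>1/2$.

The exponents may depend on the fold and the arm. Jain and Luedtke assume (i), (iii) and

$$\Big\|\sup_{f\in\mathcal F}|\hat\mu_{a,f}-\mu_{a,f}|\Big\|_{P_X}=O_p(n^{-\gamma}).\tag{1}$$

By Markov's inequality, conditionally on the training fold, (1) implies (ii). Condition (ii) is weaker because its supremum is outside the average.

The one-step estimator $\bar\psi_n(f)$ averages $\varphi_{1,f}-\varphi_{0,f}$ with the fitted nuisances substituted. For general norms it can lose double robustness entirely.

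**Proposition 2.1 (Failure of the one-step estimator).** *Let $0<\gamma<1/2$, let $X$ be uniform on $[0,1]$, and let $\hat\pi_a=\pi_a=1/2$.*

1. *For every infinite class that is Donsker under $Q_0$ and $Q_1$, there are fits satisfying (1) for which $\|\bar\psi_n-\psi\|_{\mathcal F}\ge n^{-\gamma}/2$ with probability tending to one.*
2. *For the Wasserstein norm and a bounded outcome, this can happen even when all the fits are expectations under one estimated conditional distribution.*

The proof is in App. C.

### 2.4 Multiscale Calibration

We use the fitted regressions only to adjust the inverse propensity weights. Balancing all the fits accurately may be impossible, since they can form a very large set. At any resolution coarser than their error, however, the fits are no more complex than the true regressions. That resolution is unknown, so we impose a constraint at every resolution, with a tolerance computed from the fits.

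**Algorithm 1 (Multiscale calibration).** Fix a refining sequence of finite Borel partitions of the covariate space that generates its Borel $\sigma$-algebra, the $n$th having at most $\log n$ cells. For $n\ge16$, carry out the following steps for each fold and arm, with $S_i=1\{A_i=a\}$ and $\hat\omega_i=1/\hat\pi_a(X_i)$.

1. **Stratify.** Merge every cell containing fewer than $\sqrt N$ points of the fold into the most populated cell. Let $\Pi$ average a vector within the resulting strata, and let $\Pi^\perp=I-\Pi$.
2. **Form nets.** Put $\hat U=\{\Pi^\perp\hat\mu_{a,f}:f\in\mathcal F\}$, $\hat\rho=\rho(\hat U)$ and $J=\lceil\log_2n\rceil$. Scanning $\mathcal F$ in a fixed order, choose nested sets $\mathcal N_0\subset\dots\subset\mathcal N_J$ such that $\mathcal N_j$ is a maximal $2^{-j}$-separated subset of $\hat U$ in $\|\cdot\|_N$.
3. **Calibrate.** With slack $\sigma=\sqrt{\hat\rho}$, let $w$ minimize $\|w-S\hat\omega\|_N$ subject to
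$$0\le w\le \frac{2S}{\eta},\qquad \Pi w=1,\qquad |w|_{\mathcal N_j}\le t_j:=\frac{14}{\eta}\{G(\mathcal N_j)+\sigma\}\quad(0\le j\le J).\tag{2}$$
If $\hat U$ is unbounded or (2) is infeasible, set $w=1$.

Collect the weights of both folds and return

$$\tilde Q_a=\frac1n\sum_{i=1}^nw_{a,i}\,\delta_{(X_i,Y_i)},\qquad \tilde\psi_n=\tilde Q_1-\tilde Q_0 .$$

Step 3 is a quadratic program with finitely many linear constraints. Each $\tilde Q_a$ is a probability distribution.

## 3 Main Results

### 3.1 Theoretical Guarantees

**Estimation.** Our main theorem says that confounding by observed covariates places no further restriction on the norm.

**Theorem 3.1 (Weak convergence over every Donsker class).** *Suppose (i)–(iii) hold and $\mathcal F$ is Donsker under $Q_0$ and $Q_1$. Then*

1. $\sup_{f\in\mathcal F}|\tilde Q_af-Q_af-P_n\phi_{a,f}|=o_p(n^{-1/2})$ *for both $a$;*
2. $\sqrt n(\tilde Q_0-Q_0,\tilde Q_1-Q_1)\rightsquigarrow(\mathbb H_0,\mathbb H_1)$ *in $\ell^\infty(\mathcal F)^2$, and the limit is tight.*

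*In particular, $\sqrt n(\tilde\psi_n-\psi)\rightsquigarrow\mathbb H$ and $\tilde\psi_n$ is efficient. Conversely, if any pair of estimators satisfies 1 and 2, then $\mathcal F$ is Donsker under $Q_0$ and $Q_1$.*

The proof is in App. D. Its main step is an application of Sudakov's inequality. Perturbing each of $M$ vectors by at most $\delta$ can increase their Gaussian width by order $\delta\sqrt{\log M}$. If the vectors are $\delta$-separated, their width is already at least of that order. A net of the fits therefore inherits the width of the true regressions, and the Donsker property controls the latter.

To recover the setting of Jain and Luedtke, let $\mathcal F$ be dense in the unit ball of their RKHS $\mathcal H$, with feature map $\Lambda$. Set $\hat\mu_{a,f}=\langle f,\hat\theta_a\rangle_{\mathcal H}$, where $\hat\theta_a$ is their outcome model. The Hilbert central limit theorem makes $\mathcal F$ Donsker, and their conditions imply (i)–(iii). Both conclusions of their theorem therefore hold for $\int\Lambda\,d\tilde\psi_n$. In this case (ii) bounds the operator norm of $f\mapsto\hat\mu_{a,f}-\mu_{a,f}$ on the fold. This can be $\sqrt N$ times smaller than the Hilbert–Schmidt norm that (1) controls.

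For classes that are too large to be Donsker, the same construction attains the usual complete-data complexity bound, plus the product of the nuisance errors and a term of order $\sqrt{\log n/n}$.

**Proposition 3.2 (Arbitrary bounded classes).** *Let $\mathcal F$ consist of functions bounded by one, and allow it to depend on $n$. Suppose (i) and (ii) hold with common exponents, and use the slack $\sigma=\sqrt{\log n}$. Let $\Gamma_N$ be the expected Gaussian width of $\mathcal F$ evaluated at $N$ independent draws from $Q_a$. Then*

$$\|\tilde Q_a-Q_a\|_{\mathcal F}=O_p\Big(\frac{\Gamma_N+\sqrt{\log n}}{\sqrt n}+n^{-\tau-\gamma}\Big).$$

For the Wasserstein distance on $[0,1]^d$ with $d\ge3$, Dudley's entropy bound turns this into $O_p(n^{-1/d}+n^{-\tau-\gamma})$.

**Inference.** A bootstrap of the usual estimated influence function would inherit the problem in Prop. 2.1. We use weighted stratum means in place of the fits. On each fold and for each arm, define

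$$\tilde\phi_{a,f}=w\{f-\Pi(wf)\}+\Pi(wf)-\langle w,f\rangle .\tag{3}$$

With independent standard Gaussians $g_i$, put

$$\mathbb H_n^*(f)=n^{-1/2}\sum_{i=1}^ng_i(\tilde\phi_{1,f,i}-\tilde\phi_{0,f,i}).$$

Let $\hat q$ be the $(1-\alpha)$-quantile of $\|\mathbb H_n^*\|_{\mathcal F}$ given the data. We reject when $T_n=\sqrt n\|\tilde\psi_n\|_{\mathcal F}$ exceeds $\hat q$. Neither the nuisances nor the weights are recomputed.

**Theorem 3.3 (Validity of the test and bands).** *Under the conditions of Thm. 3.1, suppose $\mathbb H$ is not almost surely zero, and let $\alpha\in(0,1)$. Then*

1. *(coverage)* $\Pr\{|\tilde\psi_n(f)-\psi(f)|\le\hat q/\sqrt n\text{ for all }f\in\mathcal F\}\to1-\alpha$;
2. *(type 1 error)* $\Pr(T_n>\hat q)\to\alpha$ *if* $\psi=0$;
3. *(consistency)* $\Pr(T_n>\hat q)\to1$ *if* $\psi\ne0$.

The proof is in App. E.

### 3.2 Efficiency Beyond Donsker Classes

Uniform asymptotic linearity with a tight limit forces the Donsker property, but efficiency does not. A class is *$Q$-pregaussian* if the $Q$-Brownian bridge has a tight version in $\ell^\infty(\mathcal F)$. This is strictly weaker than being Donsker. It is the exact condition for efficiency when the geometry of $L^2(Q_a)$ is known up to constants.

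**Theorem 3.4 (Characterization of efficient estimability).** *Fix an arm $a$. Suppose $\kappa^{-1}\lambda\le Q_a\le\kappa\lambda$ for a known probability measure $\lambda$ and a known constant $\kappa$. Assume (i), (iii) and, in place of (ii),*

$$\sup_{f\in\mathcal F}\|\hat\mu_{a,f}-\mu_{a,f}\|_{P_X}=O_p(n^{-\gamma}).\tag{4}$$

*If $\mathcal F$ is $Q_a$-pregaussian, an efficient estimator of $Q_a$ in $\ell^\infty(\mathcal F)$ can be built from the data, the fits, $\mathcal F$, $\lambda$ and $\kappa$. Otherwise no regular estimator exists. If the positive statement applies to both arms, the difference of the two estimators is efficient for $\psi$.*

Condition (4) is also implied by (1). The estimator, defined in App. F, sums truncated doubly robust scores along a chain of approximations to each $f$. The reference law cannot simply be dropped.

**Proposition 3.5 (Pregaussianity alone is insufficient).** *Let $0<\gamma<1/2$. There are a class of indicator functions, a family of laws with $\pi_a=1/2$, and a single regression procedure with the following properties. Under every law in the family, the class is pregaussian for both arms and (1) holds. Yet every estimator of $\psi$ fails to be root-$n$ consistent at some law in the family.*

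## 4 Discussion

The Hilbert structure in the theorem of Jain and Luedtke can be removed once their estimator is replaced. Under the same product-rate condition, counterfactual distributions can be estimated efficiently in every norm for which the complete-data empirical distribution has a Gaussian limit.

Several limitations remain. We do not weaken (iii), which cannot be improved from nuisance error bounds alone even for one function $f$ (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Our necessity statements in Thms. 3.1 and 3.4 concern the individual laws $Q_a$; the contrast can be easier, since it vanishes on all functions of $x$ alone. The limits are pointwise in $P$. Finally, the nets in Alg. 1 can be exponentially large, and we report no experiments. Fast implementations for particular classes are a natural next step.

# Appendix

## A Extended Related Work

The theorem of Jain and Luedtke builds on the Hilbert-valued theory of Luedtke and Chung (2024). Later work uses kernel embeddings for interpretable tests (Zenati and Gretton, 2026) and optimal transport contrasts (Agarwal and Luedtke, 2026). A separate literature improves on the product rate for scalar targets, using smoothness (Liu et al., 2017), sparsity (Bradic et al., 2019) or a hypothesis class of known complexity (Gu et al., 2026; Gu, 2026; Hu and Simchi-Levi, 2026). We assume no such structure and enlarge the class of targets.

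Adjusting weights minimally to meet balance constraints is due to Deville and Särndal (1992), and balancing fitted regressions to Wu and Sitter (2001). Approximate balance appears in Zubizarreta (2015), and balance over a given Donsker class of regressions in Hirshberg and Wager (2021). The closest program to (2) is that of Gu (2026), who edits black-box weights subject to balance over a hypothesis class. Our comparison with oracle weights in Lem. D.3 follows the same pattern. The new ingredient is to balance nets of an unrestricted set of fits, at all resolutions, with tolerances given by their own widths.

The use of Sudakov's inequality for Donsker classes goes back to Giné and Zinn (1984). Chaining with truncated or robust links is used for complete data by Mendelson and Zinn (2006) and Bartl and Mendelson (2025); Thm. 3.4 adapts it to estimated scores. The example in Prop. 3.5 is of the type studied by Cohen and Kontorovich (2023).

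## B Technical Background

Constants $C$ depend only on $\eta$ and, in App. F, on $\kappa$. We write $\epsilon$ for a vector of independent random signs. We use the following standard results.

**(T1) Symmetrization and contraction** (Ledoux and Talagrand, 1991, §§4.2, 6.1). For independent integrable processes $\zeta_i$,
$$\mathbb E\Big\|\sum_i(\zeta_i-\mathbb E\zeta_i)\Big\|\le2\,\mathbb E\Big\|\sum_i\epsilon_i\zeta_i\Big\|.$$
For a fixed vector $b$, $\mathbb E|\epsilon b|_U\le\frac32\|b\|_\infty G(U)$.

**(T2) Gaussian comparison.** Increasing the covariance of a centered Gaussian vector in the positive semidefinite order cannot decrease the expectation of a seminorm, by Jensen's inequality. In particular, $G(LU)\le\|L\|_{\rm op}G(U)$ for linear $L$. A centered Gaussian process on a countable set is tight exactly when its expected largest oscillation within the pieces of a finite partition can be made arbitrarily small. Tightness therefore passes to any process with smaller covariance.

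**(T3) Finite sets** (Ledoux and Talagrand, 1991, §3.3). If $U$ contains $M$ points at mutual distance at least $r$, Sudakov's inequality gives $r\sqrt{\log M}\le CG(U)$. If $U$ has at most $M$ points, then $G(U)\le\rho(U)\sqrt{2\log(2M)}$.

**(T4) Convex concentration** (Boucheron et al., 2013, Thm. 6.10). If $V$ is a convex, $L$-Lipschitz function of independent $[0,1]$-valued variables, then $\Pr(V>\mathbb EV+Ly)\le e^{-y^2/2}$.

**(T5) Donsker criterion** (Giné and Zinn, 1984; Ledoux and Talagrand, 1991, §14.2). Put $\mathcal F(r)=\{f-f':f,f'\in\mathcal F,\ \|f-f'\|_Q\le r\}$. Let $\varpi_N(r)$ be its expected Gaussian width at $N$ independent draws from $Q$. A countable class in $L^2(Q)$ with integrable envelope is $Q$-Donsker exactly when it is totally bounded and $\lim_{r\downarrow0}\limsup_N\varpi_N(r)=0$.

**(T6) Weak convergence** (van der Vaart and Wellner, 1996, Thms. 1.5.4, 1.5.6). Bounded processes converge weakly to a tight limit if their marginals converge and, for every $\varepsilon>0$, some finite partition has largest within-piece oscillation above $\varepsilon$ with limiting upper probability at most $\varepsilon$.

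**(T7) Majorizing measures** (Talagrand, 2005, Thm. 2.1.1). Let $\mathbb W$ be the isonormal process on a countable subset $D$ of a Hilbert space. There are $D_s\subset D$ with $|D_s|\le2^{2^s}$ and
$$\sup_{f\in D}\sum_{s\ge0}2^{s/2}\operatorname{dist}(f,D_s)\le C\,\mathbb E\sup_{f,f'\in D}|\mathbb Wf-\mathbb Wf'|.$$

**Lemma B.1 (Regularity).** *Suppose $\sqrt n(\hat Q-Q_a)$ has a tight weak limit and each $\hat Qf$ is asymptotically linear with influence function $\phi_{a,f}$. Then $\hat Q$ is efficient. The same holds for $\psi$.*

*Proof.* Under $(1+tv)\,dP$, the counterfactual law has density

$$\frac{\{1+tv(x,a,y)\}\{1+t\,\mathbb E(v\mid X=x)\}}{1+t\,\mathbb E(v\mid X=x,A=a)}$$

with respect to $Q_a$. Its integral of $f$ is therefore $Q_af+tP(\phi_{a,f}v)+O(t^2)$, uniformly in $f$. Asymptotic tightness persists under $t=n^{-1/2}$ by contiguity. Le Cam's third lemma shifts each marginal limit by $P(\phi_{a,f}v)$, which cancels the shift in the parameter. ∎

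## C Proof of Proposition 2.1

In both parts we use the true regressions for arm 0.

*Statement 1.* Use the binary digits of $X$ to define independent random signs $r_f(X)$, $f\in\mathcal F$. Put $\hat\mu_{1,f}=\mu_{1,f}+n^{-\gamma}r_f$. Then (1) holds, and

$$\bar\psi_n(f)-\psi(f)=P_n(\phi_{1,f}-\phi_{0,f})+n^{-\gamma}P_n\{(1-2A)r_f\}.$$

Almost surely some $f$ has $r_f(X_i)=1-2A_i$ for every $i\le n$, so the second term has norm $n^{-\gamma}$. The first has norm $O_p(n^{-1/2})$ by Step 3 of App. D.2.

*Statement 2.* Let $Y(0)=Y(1)$ be uniform on $[-1,0]$ and independent of $(X,A)$. Put $R_x=4^{\lceil n^3x\rceil}$. For arm 1, estimate the conditional law by mixing the true law with a point mass at $R_x$ of weight $n^{-\gamma}/R_x$. The Wasserstein error is at most $2n^{-\gamma}$ at every $x$, so (1) holds.

The error $m=\bar\psi_n-\psi$ is a signed measure of mass zero, with norm $\int|m(t,\infty)|\,dt$. For $t>0$,

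$$m(t,\infty)=n^{-1-\gamma}\sum_i(1-2A_i)R_{X_i}^{-1}1\{t<R_{X_i}\}.$$

With probability tending to one, the $R_{X_i}$ are distinct powers of four. On $(R_{X_i}/4,R_{X_i})$, the sum then has absolute value at least $(1-\frac13)/R_{X_i}$. Each of these $n$ disjoint intervals contributes at least $n^{-1-\gamma}/2$ to the norm. ∎

## D Weak Convergence and Efficiency

Fix a fold and an arm, and drop the subscript $a$. Put

$$\omega_i=1/\pi_a(X_i),\qquad \xi=S\omega-1,\qquad U=\{\Pi^\perp\mu_f:f\in\mathcal F\},\qquad \delta=\sup_f\|\hat\mu_f-\mu_f\|_N .$$

Let $\mathcal G$ be generated by the other fold and the covariates of this fold. The strata, nets and tolerances are $\mathcal G$-measurable. Given $\mathcal G$, the $\xi_i$ are independent and centered. There are $K\le\log n$ strata, each with at least $\sqrt N$ points.

We work on the $\mathcal G$-measurable event $\{\delta\le1/4\}$, whose probability tends to one. On it $\hat U$ is bounded, because the integrable envelope makes $U$ bounded almost surely.

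### D.1 Supporting Lemmas

Define the oracle weights $w^\circ=S\omega/(1+\Pi\xi)$. For $D\subset\mathbb R^N$, put

$$V(D)=|\xi|_D+\frac1K\sum_c|\xi1_c|_D,$$

where $c$ ranges over the strata.

**Lemma D.1 (Feasibility of the oracle weights).** *For bounded $\mathcal G$-measurable $D$, $\mathbb E\{V(D)\mid\mathcal G\}\le6G(D)/\eta$. Moreover, there is an event $E$, determined by $\mathcal G$ and $S$, with*

$$\Pr(E^c\mid\mathcal G)\le2K\exp\Big(-\frac{\eta^2\sqrt N}{2K^2}\Big)+2\exp\Big(-\frac{\sigma^2}{2\hat\rho^2}\Big),$$

*on which $w^\circ$ satisfies (2) and $|w^\circ|_D\le V(D)$ for every $D\subset\ker\Pi$. The last term is read as zero if $\hat\rho=0$.*

*Proof.* By (T1), each of $|\xi|_D$ and $|\xi1_c|_D$ has conditional mean at most $3G(D)/\eta$. This proves the first claim.

Let $\bar\xi_c$ be the mean of $\xi$ in stratum $c$. By Hoeffding's inequality, $\max_c|\bar\xi_c|\le1/(2K)$ outside an event whose probability is at most the first term of the bound. In that case $\theta_c=(1+\bar\xi_c)^{-1}$ satisfies

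$$|\theta_c-1|\le2|\bar\xi_c|\le1/K.\tag{5}$$

Hence $0\le w^\circ\le2S/\eta$ and $\Pi w^\circ=1$. If $\Pi u=0$, then $\langle1_c,u\rangle=0$ for every $c$, so

$$\langle w^\circ,u\rangle=\langle\xi,u\rangle+\sum_c(\theta_c-1)\langle\xi1_c,u\rangle .$$

This gives $|w^\circ|_D\le V(D)$.

It remains to show that $V(\mathcal N_j)\le t_j$ for all $j$. This is trivial if $\hat\rho=0$. Otherwise, for $l\ge0$, group the indices $j$ that satisfy

$$2^l\sigma\le G(\mathcal N_j)+\sigma<2^{l+1}\sigma,$$

and let $j_l$ be the largest index in the group. As a function of $S\in[0,1]^N$, $V(\mathcal N_{j_l})$ is convex and $(2\hat\rho/\eta)$-Lipschitz in the Euclidean norm. By (T4), except with probability $\exp\{-4^l\sigma^2/(2\hat\rho^2)\}$,

$$V(\mathcal N_{j_l})\le\eta^{-1}(6\cdot2^{l+1}+2\cdot2^l)\sigma=14\cdot2^l\sigma/\eta .$$

The nets are nested, so $V(\mathcal N_j)\le V(\mathcal N_{j_l})\le t_j$ throughout the group. If $\sigma\ge\hat\rho$, the exceptional probabilities sum to at most $2\exp\{-\sigma^2/(2\hat\rho^2)\}$. If $\sigma<\hat\rho$, that bound exceeds one. ∎

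**Lemma D.2 (Nets of the fits inherit the true width).** *If $2^{-j}\ge4\delta$, then $G(\mathcal N_j)\le CG(U)+2\delta$.*

*Proof.* Write $\mathcal N_j=\{\Pi^\perp\hat\mu_{f_k}:k\le M\}$. Since $\Pi^\perp$ is a contraction, each point is within $\delta$ of $\Pi^\perp\mu_{f_k}\in U$. These $M$ points of $U$ are at mutual distance at least $2^{-j}-2\delta\ge2\delta$. By (T3), $\delta\sqrt{\log M}\le CG(U)$. The triangle inequality and the second part of (T3) give

$$G(\mathcal N_j)\le G(U)+\delta\sqrt{2\log(2M)}\le CG(U)+2\delta .\qquad∎$$

**Lemma D.3 (Balance of the true regressions).** *Suppose (i) and (ii) hold and $\hat\rho/\sigma\to0$ in probability, with $0/0=0$. Then $\Pr(E)\to1$, $\|w-S\omega\|_N=o_p(1)$, and*

$$\sqrt N\sup_f|\langle w-1,\mu_f\rangle|\le O_p(1)\{G(U)+\sigma+n^{1/2-\tau-\gamma}\}+o_p(1).$$

*Proof.* The first claim follows from Lem. D.1. On $E$, the vector $w$ is the projection of $S\hat\omega$ onto a closed convex set containing $w^\circ$. Together with (5), this gives

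$$\|w-w^\circ\|_N\le\|S\hat\omega-w^\circ\|_N\le\eta^{-2}\|\hat\pi_a-\pi_a\|_N+2\eta^{-1}\|\Pi\xi\|_N .$$

We have $\mathbb E(\|\Pi\xi\|_N^2\mid\mathcal G)\le K/(\eta N)$. By (i) and Markov's inequality,

$$\|w-w^\circ\|_N+\|w^\circ-S\omega\|_N=O_p\big(n^{-\tau}+\sqrt{\log n/n}\big).\tag{6}$$

This proves the second claim.

Take the largest $j\le J$ with $2^{-j}\ge4\delta$. Then $2^{-j}\le8\delta+1/n$. Given $f$, put $u=\Pi^\perp\mu_f$. By maximality of the net, some $\hat u\in\mathcal N_j$ has $\|u-\hat u\|_N\le9\delta+1/n$. Since $\Pi w=1$,

$$\langle w-1,\mu_f\rangle=\langle w,u\rangle=\langle w^\circ,u\rangle+\langle w-w^\circ,\hat u\rangle+\langle w-w^\circ,u-\hat u\rangle .$$

Both $w$ and $w^\circ$ satisfy (2). Therefore

$$\sqrt N\sup_f|\langle w-1,\mu_f\rangle|\le V(U)+2t_j+\sqrt N(9\delta+1/n)\|w-w^\circ\|_N .$$

The first term is $O_p(1)G(U)$ by Lem. D.1. The second is at most $C\{G(U)+\delta+\sigma\}$ by Lem. D.2. By (ii) and (6), the third is $O_p(n^{1/2-\tau-\gamma})+o_p(1)$. ∎

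From now on, put $W_i=(X_i,Y_i(a))$ and identify $f$ with the vector $(f(W_i))_i$. The $W_i$ are independent draws from $Q$, and they agree with the observations wherever $S_i=1$. If $\mathcal F$ is Donsker, let $\mathcal E_r\subset\mathcal F$ be a finite $r$-net in $L^2(Q)$.

**Lemma D.4 (The centered regressions have vanishing width).** *If $\mathcal F$ is $Q$-Donsker, then $\mathbb EG(U)\to0$.*

*Proof.* Fix $f$ and $\varepsilon>0$. By martingale convergence, there is a function $m$, constant on the cells of one of the fixed partitions, with $\|\mu_f-m\|_{P_X}\le\varepsilon$. For large $n$, it is constant on each stratum apart from at most $\sqrt N\log n$ merged points. Thus

$$\mathbb E\|\Pi^\perp\mu_f\|_N\le\varepsilon+2\|m\|_\infty(\log n/\sqrt N)^{1/2},$$

and so $\mathbb E\|\Pi^\perp\mu_f\|_N\to0$.

Since $\mu_h(X_i)=\mathbb E\{h(W_i)\mid X_i\}$, Jensen's inequality gives

$$\mathbb EG(\{\mu_h:h\in\mathcal F(r)\})\le\varpi_N(r).\tag{7}$$

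Every $f$ is the sum of an element of $\mathcal E_r$ and an element of $\mathcal F(r)$. By (T2) and (7),

$$\mathbb EG(U)\le\sum_{f\in\mathcal E_r}\mathbb E\|\Pi^\perp\mu_f\|_N+\varpi_N(r).$$

Let $n\to\infty$ and then $r\downarrow0$, using (T5). ∎

### D.2 Proof of Theorem 3.1

Put $b=(w-S\omega)1_E$, so that $\|b\|_\infty\le2/\eta$. On $E$,

$$\langle w,f\rangle-Qf-\langle1,\phi_f\rangle=\langle w-1,\mu_f\rangle+\langle b,f-\mu_f\rangle .\tag{8}$$

*Step 1: the imbalance.* By Lem. D.4, $\hat\rho\le2G(U)+\delta=o_p(1)$. Hence both $\sigma=\sqrt{\hat\rho}$ and $\hat\rho/\sigma$ tend to zero in probability. By Lem. D.3 and (iii), the first term on the right of (8) is $o_p(n^{-1/2})$ uniformly in $f$.

*Step 2: the residual term.* Lem. D.3 and bounded convergence give $\mathbb E\|b\|_N^2\to0$. For $h\in L^2(Q)$ and $M>0$,

$$\mathbb E\|bh\|_N^2\le M^2\,\mathbb E\|b\|_N^2+4\eta^{-2}Q(h^21\{|h|>M\}).$$

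Letting $n\to\infty$ and then $M\to\infty$ shows that

$$\mathbb E\|bh\|_N^2\to0.\tag{9}$$

Given $\mathcal G$ and $S$, the vector $b$ is fixed. By unconfoundedness, the $W_i$ are conditionally independent and $f(W_i)$ has conditional mean $\mu_f(X_i)$. Apply (T1) conditionally, and split $\mathcal F$ into $\mathcal E_r$ and $\mathcal F(r)$ as before. This gives

$$\mathbb E\sup_f\sqrt N|\langle b,f-\mu_f\rangle|\le2\,\mathbb E|\epsilon b|_{\mathcal F}\le2\sum_{f\in\mathcal E_r}(\mathbb E\|bf\|_N^2)^{1/2}+\frac6\eta\varpi_N(r).\tag{10}$$

By (9) and (T5), the left side tends to zero. Averaging (8) over the two folds proves statement 1.

*Step 3: the linear term.* Write $\varphi_h=S\omega h+(1-S\omega)\mu_h$. Both multipliers are bounded by $1/\eta$. By (T1) and (7),

$$\mathbb E\sup_{h\in\mathcal F(r)}\sqrt n\,|P_n\phi_h|\le C\varpi_n(r).$$

The multivariate central limit theorem, (T5) and (T6) now give $\sqrt n(P_n\phi_{0,\cdot},P_n\phi_{1,\cdot})\rightsquigarrow(\mathbb H_0,\mathbb H_1)$, with a tight limit. Statement 2 follows from statement 1, and efficiency follows from Lem. B.1.

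*Step 4: necessity.* Statements 1 and 2 imply that $\{\varphi_f:f\in\mathcal F\}$ is $P$-Donsker. Unconfoundedness gives $\mathbb E(S\omega\mid W)=1$, and therefore

$$\mathbb E(\varphi_h\mid W)=h(W).\tag{11}$$

It follows that $\|h\|_Q\le\|\varphi_h\|_P\le C\|h\|_Q$. Hence $\mathcal F$ is totally bounded in $L^2(Q)$. By (11) and Jensen's inequality, $\varpi_N(r)$ is at most the corresponding modulus of $\{\varphi_f\}$ at radius $Cr$. By (T5), $\mathcal F$ is $Q$-Donsker. ∎

### D.3 Proof of Proposition 3.2

Here $\hat\rho\le1+\delta$, so Lem. D.3 applies with $\sigma=\sqrt{\log n}$. Its constants do not depend on $\mathcal F$. By (T2) and Jensen's inequality, $\mathbb EG(U)\le\Gamma_N$. The first inequality in (10) and (T1) bound the expected residual term by $C\Gamma_N/\sqrt N$. The argument of Step 3 gives the same bound for $\mathbb E\sup_f|\langle1,\phi_f\rangle|$. Insert these bounds in (8). ∎

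## E Guarantees for Inference

*Proof of Theorem 3.3.* Work on the intersection of the events $E$ for both folds and arms. Its probability tends to one.

*Step 1: covariances.* Fix $f$ and write

$$\Pi(wf)-\mu_f=\Pi(bf)+\Pi(S\omega f-\mu_f)-\Pi^\perp\mu_f .$$

The first and third terms vanish in $\|\cdot\|_N$, by (9) and the proof of Lem. D.4. Given $\mathcal G$, the entries of $S\omega f-\mu_f$ are independent and centered. The diagonal entries of $\Pi$ are at most $N^{-1/2}$, so

$$\mathbb E\|\Pi(S\omega f-\mu_f)\|_N^2\le Qf^2/(\eta\sqrt N)\to0 .$$

By (3),

$$\tilde\phi_f-\phi_f=b(f-\mu_f)+(1-w)\{\Pi(wf)-\mu_f\}-\{\langle w,f\rangle-Qf\},$$

and hence $\|\tilde\phi_f-\phi_f\|_N=o_p(1)$. On every finite subset of $\mathcal F$, the conditional covariance of $\mathbb H_n^*$ therefore converges in probability to that of $\mathbb H$.

*Step 2: oscillations.* For each fold and arm, (3) is a linear map of the vector $f$, with operator norm at most $C$. By (T2), the conditional mean of $\sup_{h\in\mathcal F(r)}|\langle g,\tilde\phi_h\rangle|\sqrt N$ is at most $CG(\mathcal F(r))$, whose expectation is $C\varpi_N(r)$.

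Choose a finite subset of $\mathcal F$ that is an $r$-net for $\|\cdot\|_{Q_0}+\|\cdot\|_{Q_1}$. By (T5), the maximum of $|\mathbb H_n^*|$ over this subset approximates $\|\mathbb H_n^*\|_{\mathcal F}$ in probability, as $n\to\infty$ and then $r\downarrow0$. The same approximation holds for $\mathbb H$. With Step 1, the conditional law of $\|\mathbb H_n^*\|_{\mathcal F}$ converges weakly, in probability, to the law of $\|\mathbb H\|_{\mathcal F}$.

*Step 3: conclusion.* The norm of a nonzero, tight, centered Gaussian element has a continuous distribution function (Davydov et al., 1998, Thm. 11.1). The statistic $\sqrt n\|\tilde\psi_n-\psi\|_{\mathcal F}$ and its bootstrap version thus share a continuous limit law, so the bootstrap quantile has asymptotically exact coverage (van der Vaart, 1998, Lem. 23.3). This proves statements 1 and 2. If $\psi\ne0$, then $T_n\to\infty$ in probability while $\hat q=O_p(1)$, which proves statement 3. ∎

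## F Pregaussian Classes

### F.1 Proof of Theorem 3.4

*Necessity.* The proof of Lem. B.1 shows that $Q$ is differentiable as an $\ell^\infty(\mathcal F)$-valued parameter. Its derivative $v\mapsto(P\phi_fv)_f$ is continuous because $\sup_f\|f\|_Q<\infty$. If a regular estimator exists, the convolution theorem (van der Vaart and Wellner, 1996, Thm. 3.11.2) yields a tight Gaussian element with the covariance of $(\phi_f)_f$. By (11), this covariance dominates that of the $Q$-Brownian bridge. The bridge is then tight by (T2).

*Sufficiency, Step 1: the chain.* The $Q$-isonormal process is the bridge plus an independent Gaussian multiple of $f\mapsto Qf$, so it is tight. Since $\lambda\le\kappa Q$, the $\lambda$-isonormal process is tight by (T2).

Let the first partition of $\mathcal F$ be the trivial one. For $m\ge2$, choose a finite partition on which the $\lambda$-isonormal process has expected largest oscillation at most $1/m$. Apply (T7) in $L^2(\lambda)$ to every piece $D$ of every partition. Let $m(s)$ be the largest $m$ for which the first $m$ partitions have at most $2^{2^s}$ pieces in total. Let $\mathcal F_s$ be the union of the sets $D_s$ over these pieces.

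Write $f_s$ for a nearest point to $f$ in $\mathcal F_s$. Since $m(s)\uparrow\infty$,

$$|\mathcal F_s|\le2^{2^{s+1}},\qquad \beta_k:=\sup_f\sum_{s\ge k}2^{s/2}\|f-f_s\|_\lambda\longrightarrow0\quad(k\to\infty).\tag{12}$$

*Step 2: the estimator.* Put $f_{-1}=0$, with fitted regression zero. A *link* at level $s$ is a pair $(f_s,f_{s-1})$, which we denote by its difference $h$. There are at most $2^{2^{s+2}}$ links at level $s$. For each link, put

$$m_h=\hat\mu_{f_s}-\hat\mu_{f_{s-1}},\qquad \hat m_h=m_h\,1\{\|m_h\|_\lambda\le2\kappa\|h\|_\lambda\},\qquad \hat\varphi_h=S\hat\omega h+(1-S\hat\omega)\hat m_h .$$

Let $e_h$ be the fold average of $\hat\varphi_h$ clipped at $\pm\|h\|_\lambda\sqrt{N/2^s}$. With $s_1=\lceil\log_2N\rceil$, estimate $Qf$ by summing $e_h$ over the links of $f$ at levels $0,\dots,s_1$. Let $\check Qf$ be the average of this sum over the two folds.

*Step 3: bias.* Let $\delta'$ be the left side of (4), so that $\|m_h-\mu_h\|_Q\le2\delta'$. If $m_h$ is discarded, then

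$$\|m_h\|_Q>2\sqrt\kappa\,\|h\|_\lambda\ge2\|\mu_h\|_Q,$$

and so $\|\mu_h\|_Q\le\|m_h-\mu_h\|_Q\le2\delta'$. In either case,

$$\|\hat m_h-\mu_h\|_Q\le2\delta',\qquad \|\hat\varphi_h\|_P\le C\|h\|_\lambda .\tag{13}$$

Consequently,

$$|P\hat\varphi_h-Qh|=|P\{(\pi_a\hat\omega-1)(\mu_h-\hat m_h)\}|\le2\eta^{-1}\delta'\|\hat\pi_a-\pi_a\|_{P_X}.$$

The total bias of the $s_1+1$ links is $O_p(n^{-\tau-\gamma}\log n)=o_p(n^{-1/2})$, uniformly in $f$. For $k\le s_1$, the end of the chain contributes $\sqrt N|Q(f-f_{s_1})|\le\sqrt\kappa\,\beta_k$.

*Step 4: fine links.* Condition on the training fold. Clipping a variable $\zeta$ at level $B>0$ changes its mean by at most $\mathbb E\zeta^2/B$. By (13) and Bernstein's inequality, a link at level $s$ satisfies

$$|e_h-P\hat\varphi_h|\le C\|h\|_\lambda\sqrt{2^s/N}$$

except with probability $2\exp(-2^{s+2})$. If $\|h\|_\lambda=0$, both sides vanish.

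The bound holds for all links at levels $s>k$ except with probability $\varepsilon_k=2\sum_{s>k}(2/e)^{2^{s+2}}$, which tends to zero. Since $\|h\|_\lambda\le\|f-f_s\|_\lambda+\|f-f_{s-1}\|_\lambda$, these links contribute at most $C\beta_k/\sqrt N$ to any chain.

*Step 5: coarse links.* For fixed $k$, there are finitely many links at levels $s\le k$. For each of them, (i), (13) and the boundedness of $\hat\omega$ give $\|\hat\varphi_h-\varphi_h\|_P=o_p(1)$. If $\|h\|_\lambda>0$, the clipping level is $c\sqrt N$ for a fixed $c>0$. The conditional probability that any score is clipped is at most

$$c^{-2}P\big(\hat\varphi_h^2\,1\{|\hat\varphi_h|>c\sqrt N\}\big)=o_p(1).$$

Chebyshev's inequality then gives $e_h-P\hat\varphi_h=\langle1,\phi_h\rangle+o_p(n^{-1/2})$. These influence functions telescope to $\phi_{f_k}$.

*Step 6: conclusion.* For each fixed $k$, outside an event of probability at most $2\varepsilon_k$,

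$$\sup_f\sqrt n\,|\check Qf-Qf-P_n\phi_{f_k}|\le C\beta_k+o_p(1).$$

For fixed $f$, we have $\|\phi_f-\phi_{f_k}\|_P\to0$ as $k\to\infty$. Hence $\check Qf$ is asymptotically linear with influence function $\phi_f$. Partitioning $\mathcal F$ by the value of $f_k$ verifies the oscillation condition in (T6). Thus $\sqrt n(\check Q-Q)$ has a tight limit, and Lem. B.1 gives efficiency. Both properties used here pass to the difference of two arms. ∎

### F.2 Proof of Proposition 3.5

*Construction.* Fix $\beta\in(\gamma,1/2)$. For $m\ge1$, put $n_m=2^m$, $q_m=n_m^{-\beta}$ and $p_m=n_m^{-2}$, so that $p_m<q_m/2$. Partition $\mathbb N$ into blocks $B_m$ of size $\lceil\exp(m^2n_mq_m)\rceil$.

Let $Y(0)=0$, and let $Y(1)\in\{0,1\}^{\mathbb N}$ be independent of $(X,A)$, with independent coordinates. The coordinates in $B_m$ have mean $p_m$, except for one unknown coordinate $j_m$ with mean $q_m$. Let $\mathcal F$ consist of the coordinate functions.

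*Pregaussianity.* The $Q_1$-Brownian bridge has independent coordinates. For every $c>0$,

$$\sum_m\big(|B_m|e^{-c/p_m}+e^{-c/q_m}\big)<\infty .$$

By the Borel–Cantelli lemma, the bridge lies almost surely in the separable space $c_0$, so it is tight. Arm 0 is degenerate.

*The regression procedure.* Predict zero for arm 0 and for every block with $q_m\le n^{-\gamma}$. In each remaining block, predict whichever of $p_m$ and $q_m$ is closer to the coordinate's mean among treated training units.

With probability tending to one there are at least $n/5$ such units. A coordinate is then misclassified with probability at most $e^{-cnq_m}$, by Bernstein's inequality. There are $O(\log n)$ remaining blocks, and each has $n_m<n^{\gamma/\beta}$, so $m^2n_m=o(n)$ uniformly over them. A union bound shows that, with probability tending to one, no coordinate is misclassified. Hence (1) holds.

*Impossibility.* Draw the $j_m$ independently and uniformly, take $n=n_m$, and reveal every $Y_i(1)$ to the estimator. With probability tending to one, the data column at $j_m$ has at most $2nq_m$ ones. Each other column in $B_m$ then equals it with probability at least

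$$p_m^{2nq_m}(1-p_m)^n\ge\tfrac12\exp(-3mnq_m).$$

By the choice of $|B_m|$, the number of identical columns tends to infinity in probability. The posterior gives identical columns equal mass, so every rule identifies $j_m$ with probability tending to zero.

An estimate of $\psi$ with error below $q_m/4$ would identify $j_m$ as its largest coordinate in $B_m$. The prior average of the probability of such an error therefore tends to zero. By Fatou's lemma, there is a fixed law in the family under which this probability tends to zero along a subsequence. Since $\sqrt{n_m}\,q_m\to\infty$, the estimator is not root-$n$ consistent at that law. ∎
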